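# Observation-Preserving Covert Actuator Attackers Do Not Always Come for Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhu and Su reduced the synthesis of covert actuator attackers for discrete-event systems to Ramadge-Wonham supervisor synthesis. Their attacker observes no event that is hidden from the supervisor, and it may suppress observations that the supervisor would normally make. We determine how far such a reduction extends when the attacker may observe hidden events and must keep every attack-free observation possible. Attackers are deterministic finite automata that cannot revise a control command between two observations of the supervisor.

Either change alone still allows an exponential-time reduction. With both changes, we prove a dichotomy over every fixed alphabet with two unattackable events that both parties observe. Existence of an attacker is decidable in elementary time if the attacker observes no hidden event. The same holds if it observes all attackable events, provided that the supervisor also observes them or there is only one. In every other case existence is undecidable, for both the damage-reachable and the damage-nonblocking goal, and four events suffice. If, in these cases, the attacker observes everything and the plant has no cycle of hidden events, then the two goals separate: the weaker goal remains undecidable, while the stronger goal is Ackermann-complete.

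## 1 Introduction

Attacks on supervised discrete-event systems have been studied from the viewpoints of detection [6], resilient control [5], [7] and attacker synthesis [1]–[4]. Lin, Zhu and Su [1] showed that a covert actuator attacker is a supervisor for a transformed plant, so that existing synthesis algorithms apply "for free". They treat two goals. Under the damage-reachable goal, damage must be possible. Under the damage-nonblocking goal, it must always remain possible.

Two footnotes in Section 3.1 of [1] delimit this result. The first concerns the assumption $\Sigma_{o,A}\subseteq\Sigma_o$ that the attacker sees no more than the supervisor. It proposes to remove the assumption by making the attacker hold its decision during hidden events, and leaves the analysis open. The second explains that disabling an event never exposes the attacker, since the event might still be about to occur. This is true of one execution. However, an operator who compares the logs of many executions may notice that some normal behavior has disappeared.

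We call an attacker *observation-preserving* if every attack-free observation remains possible under attack. This requirement is our addition to the model of [1]. We classify the resulting problems by *signature*, that is, by who observes and controls which events. The *simple* signatures are those described as decidable in the abstract (Definition 3). The last three rows below assume at least two unattackable events that both parties observe.

| Signature | Plants | Damage-reachable | Damage-nonblocking |
|---|---|---|---|
| simple | all | elementary | elementary |
| not simple | all | undecidable | undecidable |
| not simple | no hidden cycle | undecidable | Ackermann-hard |
| not simple, attacker observes everything | no hidden cycle | undecidable | Ackermann-complete |

The relation to earlier work is as follows.

1. The reduction of [1] has been extended to combined sensor and actuator attacks [3] and to unknown supervisors [4]. In these works, covertness only forbids observations that should not occur, and the resulting problems are decidable. Our Theorem 1 uses the device of treating control commands as events from [1], [3], [4]. Our Theorem 3 shows that, once observations must also be preserved, no computable reduction to supervisor synthesis exists in general.

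2. In continuous control, a covert agent reproduces the nominal behavior seen by the controller [8]. Perfect covertness in Markov decision processes is likewise an equality, between transition matrices [9]. Observation preservation is a logical counterpart of these notions. Matching a prescribed trace *distribution* in a labelled Markov decision process is known to be undecidable [10]. Our problems involve no probabilities.

3. Chatterjee and Doyen [11] showed that a deterministic player may have to count the histories that a less informed opponent confuses, and derived non-elementary memory bounds. Related token games occur in population control [12]. We use this counting idea to simulate counter machines with resets. The hardness results for those machines come from [13]–[15]. Our Ackermannian upper bound uses the finite-tree method for well-structured systems [19] and the length bounds of [16], [17].

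Section 2 contains the preliminaries and Section 3 the system setup. Section 4 solves the simple signatures, and Section 5 proves the lower bounds for the others. Section 6 gives the matching upper bound for fully observing attackers. Section 7 concludes.

## 2 Preliminaries

We use the standard notions of supervisory control [20]. Automata are finite and deterministic, with partial transition functions. We write $L(G)$ and $L_m(G)$ for the closed and marked behaviors of $G$, and $\|$ for the synchronous product. An automaton is *nonblocking* if every reachable state can reach a marked state. A *supervisor* is an automaton in which uncontrollable events are defined everywhere and unobservable events label only self-loops.

Let $F_\omega$ be the Ackermann function. The class ACK consists of the problems decidable in time $F_\omega(f(n))$ for some primitive recursive $f$. It is closed under complement and under elementary overhead in the running time. Ackermann-hard problems have no primitive recursive algorithm [17].

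**Fact 1** [18]. Given a plant, its controllable and observable events, and a set of forbidden states, one can decide in exponential time whether some supervisor makes the closed loop nonblocking and avoids the forbidden states. If so, a finite-state one can be computed in exponential time.

**Fact 2** [16], [17]. There is a primitive recursive $f$ with the following property. Let $v_0,\dots,v_N\in\mathbb N^d$, where the entries of $v_j$ are at most $b^j$. If there are no $i<j$ with $v_i\le v_j$ componentwise, then $N\le F_\omega(f(d+b))$.

A *reset machine* has finitely many locations, an initial location $\ell_0$, counters $1,\dots,k$ over $\mathbb N$, and a finite set $\Delta$ of transitions between locations. Each transition increments, decrements or resets one counter. A counter with value zero cannot be decremented. Let $c_n=(\ell_0,(n,0,\dots,0))$.

**Fact 3** [15], [17]. Deciding whether a reset machine has an infinite run from $c_0$ is Ackermann-hard.

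The next lemma is the form we need of results of Dufourd, Finkel and Schnoebelen [13] and Mayr [14]. We include their budget argument for completeness.

**Lemma 1.** *It is undecidable whether a reset machine has an infinite run from $c_n$ for some $n$.*

*Proof.* Take a deterministic Minsky machine with two counters $x_1,x_2$, initially zero. The reset machine has a budget (counter 1), a clock, and $x_1,x_2$. To *move* a unit is to decrement one counter and then increment another.

Each simulated instruction first moves a unit from the budget to the clock. An increment then moves a unit from the budget to $x_i$, a decrement moves one back, and the zero branch of a test resets $x_i$. At the halting instruction, the machine moves any number of units from $x_1$, $x_2$ and the clock to the budget. It then resets these three counters and restarts the simulation.

If the Minsky machine halts, a large budget lets its computation be repeated forever. Conversely, consider an infinite run from $c_n$. The sum of the counters, measured between moves, never increases. Each simulation therefore has at most $n$ instructions, and each clean-up has at most $n$ moves. So the run restarts infinitely often. The sum is eventually constant, and from then on only zeros are reset. A late enough simulation is thus a correct halting computation. ∎

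We assume that each location $\ell$ has exactly two outgoing transitions $\tau_0(\ell)$ and $\tau_1(\ell)$, called *siblings*. To arrange this, add a counter that is never incremented. Its resets split larger choices into binary ones, and its decrements supply missing transitions. The existence of infinite runs is unaffected.

## 3 System Setup

### 3.1 Basic Ideas

The supervisor issues a control command at the start and after each event it observes. The attacker overwrites the attackable part of the command. The modified command stays in force until the next one is issued, even if the attacker learns something in between. A monitor halts the system at the first observation that is impossible without an attack.

For example, let the plant generate the prefixes of $u0$, $1$, $e1e$ and $eu00$, where $e1e$ causes damage. The supervisor observes only $0$ and $1$, and always disables $e$. The attacker observes everything and can attack $e$ and $u$.

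To cause damage, the attacker must enable $e$ in the first command. It must then disable $u$ in that same command, since $eu00$ would expose it. The attack is covert, but the supervisor will never observe $0$. In a larger plant, another execution might supply the missing observation. The difficulty studied below is that of sharing this duty among executions.

### 3.2 Formal Setup

**Signature.** A signature consists of:

- an alphabet $\Sigma$;
- the supervisor's controllable and observable events $\Sigma_c$ and $\Sigma_o$;
- the attackable events $\Sigma_{c,A}\subseteq\Sigma_c$;
- the attacker's observable events $\Sigma_{o,A}$.

Events in $\Sigma_{uo}=\Sigma-\Sigma_o$ are *hidden*. Events in $(\Sigma_o\cap\Sigma_{o,A})-\Sigma_{c,A}$ are *public*. We write $P_o$ and $P_A$ for the projections onto $\Sigma_o^*$ and $\Sigma_{o,A}^*$, and call $P_o(s)$ the *observation* of $s$.

**Plant, Supervisor and Damage Automaton.** An instance consists of a plant $G$ with state set $Q$, a supervisor $S$, and a complete automaton $H$ that marks the damaging strings. The set of attack-free observations is
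$$K=P_o(L(S\|G)).$$
A *hidden cycle* is a cycle of $G$ labeled by hidden events only.

**Actuator Attacker.** An attacker is an automaton $A=(Y,\Sigma,\beta,y_0)$. Its *decision* $En(y)$ is the set of attackable events defined at $y$. We require:

- (*A-controllability*) every event outside $\Sigma_{c,A}$ is defined at every state;
- (*A-observability*) events outside $\Sigma_{o,A}$ label only self-loops;
- (*holding*) $En(\beta(y,\sigma))=En(y)$ whenever $\sigma$ is hidden and defined at $y$.

Holding is the constraint proposed in [1]. It is automatic if $\Sigma_{o,A}\subseteq\Sigma_o$.

**Attacked Closed-loop System.** As in [1], obtain $S^A$ from $S$ by adding each missing attackable event at each state. The new transition is a self-loop if the event is hidden, and otherwise leads to a new state without outgoing transitions.

The monitor $M$ is the observer of $S\|G$, with self-loops on hidden events. It enters its state $\varnothing$, which has no outgoing transitions, when the observation leaves $K$. In particular, it does so whenever $S^A$ enters its new state.

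The transformed plant is $P=G\|S^A\|M\|H$, with state set $R$ and initial state $r_0$. A state is marked if its $H$-component is marked. The set $\mathbf{BAD}$ consists of the unmarked states with monitor component $\varnothing$. We write $L_A=L(A\|P)$.

**Definition 1** [1]. An attacker $A$ is *covert* if $A\|P$ never reaches $\mathbf{BAD}$. It is *damage-reachable* if $L_m(A\|P)\neq\varnothing$, and *damage-nonblocking* if $A\|P$ is nonblocking.

**Definition 2.** An attacker $A$ is *observation-preserving*, or *preserving* for short, if $K\subseteq P_o(L_A)$.

The *damage-reachable problem* and the *damage-nonblocking problem* ask whether there is a covert preserving attacker with the respective property. A given attacker can be checked in elementary time, so both problems are recursively enumerable.

**Definition 3.** A signature is *simple* if one of the following holds:

- (S1) $\Sigma_{o,A}\subseteq\Sigma_o$;
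- (S2) $\Sigma_{c,A}\subseteq\Sigma_{o,A}$, and either $\Sigma_{c,A}\subseteq\Sigma_o$ or $|\Sigma_{c,A}|=1$.

**Rounds.** A *round* from $r\in R$ under a decision $\gamma$ is a string in $\Sigma_{uo}^*\cup\Sigma_{uo}^*\Sigma_o$ that is defined at $r$ and contains no event of $\Sigma_{c,A}-\gamma$. It is *complete* if it ends in $\Sigma_o$. By holding, one decision governs a whole round.

## 4 Synthesis for Simple Signatures

We first show that either of our two changes to [1], taken alone, still allows a reduction.

**Theorem 1.** *Suppose that $\Sigma_{o,A}\subseteq\Sigma_o$, or that preservation is not required. Then, for either goal, covert attacker synthesis reduces in exponential time to the supervisor synthesis problem of Fact 1.*

*Proof.* For $E\subseteq R$, let $\mathrm{Post}(E,\gamma,\sigma)$ be the set of states reached from $E$ by complete rounds under $\gamma$ that end in $\sigma$.

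We build a plant $P'$ with *command states* $(r,E)$, *running states* $(r,E,\gamma)$ and a sink. Its initial state is $(r_0,\{r_0\})$. All events of $\Sigma$ are uncontrollable, and those of $\Sigma_{o,A}$ are observable. For each decision $\gamma$ there is a new controllable, unobservable event $[\gamma]$. The transitions are as follows.

1. The event $[\gamma]$ leads from $(r,E)$ to $(r,E,\gamma)$.
2. For $\gamma'\ne\gamma$, the event $[\gamma']$ leads from $(r,E,\gamma)$ to the sink.
3. Suppose that $\sigma\notin\Sigma_{c,A}-\gamma$ leads from $r$ to $r'$ in $P$. Put $E'=\mathrm{Post}(E,\gamma,\sigma)$ if $\sigma\in\Sigma_o$, and $E'=E$ otherwise. Then $\sigma$ leads from $(r,E,\gamma)$ to $(r',E')$ if $\sigma\in\Sigma_o\cap\Sigma_{o,A}$, and to $(r',E',\gamma)$ otherwise.

Mark the running states with $r$ marked. Forbid the sink and all states with $r\in\mathbf{BAD}$.

Call $(r,E,\gamma)$ *deficient* if some $\sigma\in\Sigma_o$ takes the monitor component of $r$ to a state other than $\varnothing$, but $\mathrm{Post}(E,\gamma,\sigma)=\varnothing$. If preservation is required, forbid the deficient states too.

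An attacker gives a supervisor for $P'$: at each state $y$, add self-loops on $[En(y)]$ and on the disabled attackable events. Decisions change only at events of $\Sigma_o\cap\Sigma_{o,A}$, so the stored $\gamma$ always equals $En(y)$ and the sink is avoided.

Conversely, consider a safe nonblocking supervisor for $P'$, and a state $y$ of it that is reachable together with a command state. It enables at least one $[\gamma]$, because command states are unmarked. It enables at most one, because the sink is forbidden. Call this decision $\gamma(y)$, and choose $\gamma(y)$ arbitrarily for other states. The corresponding attacker runs the supervisor and stores a decision. It sets that decision to $\gamma(y)$ initially and after each event of $\Sigma_o\cap\Sigma_{o,A}$.

In both directions, erasing the events $[\gamma]$ from the closed loop gives the behavior of $A\|P$. Covertness and nonblockingness therefore correspond.

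If $\Sigma_{o,A}\subseteq\Sigma_o$, the decision after $s$ depends only on $w=P_o(s)$. By induction on $w$, the stored $E$ is then the set of states reached by those strings of $L_A$ that have observation $w$ and are empty or end in $\Sigma_o$. Hence a deficient state is reachable exactly when there are $w\in P_o(L_A)$ and $\sigma$ with $w\sigma\in K-P_o(L_A)$. This happens exactly when $A$ is not preserving. The damage-nonblocking case follows.

For the damage-reachable goal, add an observable, uncontrollable *restart* event from every running state to the initial state. A damage-reachable attacker that returns to $y_0$ at each restart gives a nonblocking supervisor. Conversely, take a safe nonblocking supervisor and a marked string of its closed loop. Start the supervisor in the state it has after the last restart in that string, or in its initial state if there is none. The corresponding attacker reaches damage and avoids all forbidden states. ∎

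**Theorem 2.** *For simple signatures, both problems are decidable in elementary time, and an attacker can be computed whenever one exists.*

*Proof.* Case (S1) follows from Theorem 1 and Fact 1, so assume (S2).

For $J\subseteq\Sigma_{o,A}^*$, let $En_J(v)=\{\sigma\in\Sigma_{c,A}: v\sigma\in J\}$. Call $J$ a *policy* if:

- it is nonempty and prefix-closed;
- it is closed under appending events of $\Sigma_{o,A}-\Sigma_{c,A}$;
- $En_J(v\sigma)=En_J(v)$ whenever $v\sigma\in J$ and $\sigma$ is hidden.

Since $\Sigma_{c,A}\subseteq\Sigma_{o,A}$, attackers correspond to regular policies, with $L_A=L(P)\cap P_A^{-1}(J)$. We use this formula to extend Definitions 1 and 2 to all policies.

A nonempty union of policies is a policy. Only the last condition needs checking. If $\sigma$ is unattackable, the members containing $v\sigma$ are exactly those containing $v$, and the condition follows. If $\sigma$ is attackable, then (S2) gives $\Sigma_{c,A}=\{\sigma\}$. A member containing $v\sigma$ enables $\sigma$ at both $v$ and $v\sigma$, so the union has decision $\{\sigma\}$ at both.

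Call a policy *good* if it is covert and, when the goal requires it, damage-nonblocking. Unions of good policies are good. If the problem has a solution, there is therefore a largest good policy $J^*$. It is preserving and damage-reachable, since both properties pass to larger policies.

Let $B(v)$ be the set of states of $P$ reached by strings $s$ with $P_A(s)=v$. Suppose that $v,v'\in J^*$ satisfy $B(v)=B(v')$ and $En_{J^*}(v)=En_{J^*}(v')$. Replacing the subtree of $J^*$ at $v'$ by the subtree at $v$ gives a policy. Its union with $J^*$ is good, because $B(v'x)=B(vx)$ for all $x$. By maximality and symmetry, $v$ and $v'$ have the same continuations in $J^*$.

Thus $J^*$ is realized by an attacker with at most $2^{|R|+|\Sigma|}$ states. It suffices to check all attackers up to this size. ∎

## 5 Lower Bounds for the Remaining Signatures

Fix a signature that is not simple, and a reset machine. We first allow any number of additional public events, and remove them in the proof of Theorem 3. They are
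$$t_0,\ t_1,\ t_2,\ g,\ p,\ z,\ \bot,\ a_0,\dots,a_k,\quad\text{and the elements of }\Delta.$$

A counter value will be a number of executions that have the same observation but that the attacker can tell apart. In each step, an execution may either continue or supply a required final observation, but it cannot do both. This implements a decrement.

### 5.1 Construction

**The exclusive choice.** Since (S1) and (S2) both fail, one of two cases applies.

- *Case I.* There are events $e\in\Sigma_{o,A}-\Sigma_o$ and $u\in\Sigma_{c,A}-\Sigma_{o,A}$.
- *Case II.* There are distinct events $e,u\in\Sigma_{c,A}\cap\Sigma_{o,A}$, with $e$ hidden.

In both cases $e$ is hidden, and the attacker observes it. Define three strings and an attackable event $h$ as follows.

| | $\kappa$ (keep) | $\alpha$ (answer) | $\theta$ (trap) | $h$ |
|---|---|---|---|---|
| Case I | $t_0t_1ut_2$ | $t_0ut_1t_2$ | $t_0ut_1u$ | $u$ |
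| Case II | $t_0ut_2$ | $t_0et_2$ | $t_0eu$ | $e$ |

Put $\bar\kappa=P_o(\kappa)$ and $\bar\alpha=P_o(\alpha)$. These two strings may coincide.

**Lemma 2.** *If $\kappa$ and $\alpha$ are both defined at a state of an attacker, then so is $\theta$.*

*Proof.* In Case I, the attacker is in the same state after $t_0ut_1$ as after $t_0t_1$, and it enables $u$ there. In Case II, it enables $e$ and $u$ after $t_0$. By holding, it still enables $u$ after $t_0e$. ∎

**Supervisor.** The supervisor disables no event other than $h$.

- If $h$ is hidden, it disables $h$ exactly when its observation ends in $t_0$ or in $z$.
- If $h\in\Sigma_o$, which occurs only in Case I, it disables $h$ exactly when its observation ends in $ut_1$ or in $z$.

It therefore permits $\kappa$, $\bar\kappa$ and $\bar\alpha$, and forbids $\theta$ and $zh$.

**Plant.** We specify certain states, called *types*, and *rules* of the form string $\to$ type. The strings of each type are arranged in a prefix tree rooted at that type. The leaves are identified with the targets. Below, $\rho$ ranges over $\Delta$ and $j$ over $0,\dots,k$.

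| Type | Rules |
|---|---|
| $\mathsf{Root}$ (initial) | $g\to\mathsf{Nom}$; $\ eg\to\mathsf{Init}$ |
| $\mathsf{Nom}$ | $\kappa g\to\mathsf{All}$; $\ \alpha a_0\to\mathsf{Hit}$ |
| $\mathsf{Init}$ | $\bar\kappa g\to\mathsf T_{\tau_0(\ell_0)}$; $\ \bar\kappa eg\to\mathsf T_{\tau_1(\ell_0)}$; $\ \bar\alpha a_0\to\mathsf{End}$ |
| $\mathsf{Unit}$ | $\bar\kappa g\to\mathsf C_1$ |
| $\mathsf{All}$ | $\bar\kappa\rho\to\mathsf{All}$; $\ \bar\alpha a_j\to\mathsf{End}$ |
| $\mathsf C_i$, $1\le i\le k$ | $\kappa\rho\to\mathsf C_i$ unless $\rho$ resets counter $i$; $\ \alpha a_i\to\mathsf{End}$ |
| $\mathsf{Hit}$, $\mathsf{End}$ | none |

For each $\tau\in\Delta$, with target location $\ell$, the type $\mathsf T_\tau$ has these rules:

- $\kappa\tau\to\mathsf T_{\tau_0(\ell)}$ and $\kappa e\tau\to\mathsf T_{\tau_1(\ell)}$;
- $\kappa ee\tau\to\mathsf C_i$, if $\tau$ increments counter $i$;
- $\kappa\rho\to\mathsf{All}$ for every $\rho\neq\tau$;
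- $\alpha a_j\to\mathsf{End}$ for every $j$, except $j=i$ if the sibling of $\tau$ decrements counter $i$.

The types $\mathsf{Nom}$, $\mathsf C_i$ and $\mathsf T_\tau$ are *guarded*. Each of their trees has an additional branch $\theta\bot$. The states reached by $\theta$ and by $\theta\bot$ are *trap states*. All other types and tree nodes are *ordinary*.

We use three variants of the plant. They differ in some additional rules, which involve a new type $\mathsf{Wait}$, and in which ordinary states are *armed*.

| Plant | Additional rules of $\mathsf{Root}$ | Rules of $\mathsf{Wait}$ | Armed states |
|---|---|---|---|
| $G_1$ | $p\to\mathsf{Root}$; $\ ep\to\mathsf{Wait}$ | $p\to\mathsf{Wait}$; $\ g\to\mathsf{Unit}$ | only $\mathsf{Hit}$ |
| $G_2$ | $ee\to\mathsf{Wait}$ | $e\to\mathsf{Wait}$; $\ g\to\mathsf{Unit}$ | all except the state reached from $\mathsf{Nom}$ by $\kappa$ |
| $G_3$ | none | none | as in $G_2$ |

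Finally, add three states $d_0,d_1,d_2$. The event $z$ leads from every armed state to $d_1$, and from every other ordinary state to $d_0$. The only transition leaving the three new states is $h$, from $d_1$ to $d_2$. The damaging strings are those that lead to $d_2$.

The plants $G_1$ and $G_3$ have no hidden cycle. Without an attack, none of the three plants reaches damage or a trap state.

### 5.2 Correctness

Let $\Pi=p^*$ for $G_1$, and $\Pi=\{\epsilon\}$ otherwise. Let $K_0$ be the prefix closure of
$$\Pi\, g\,\Big(\bar\alpha a_0\ \cup\ \bar\kappa g\,(\bar\kappa\Delta)^*\,\bar\alpha\,\{a_0,\dots,a_k\}\Big).$$
By inspection of the rules, every string that ends in an ordinary state has its observation in $K_0$. The unattacked system produces all of $K_0$ through $\mathsf{Init}$, $\mathsf{Nom}$ and $\mathsf{All}$. Hence $K=K_0\cup K_0z$.

**Lemma 3.** *An attacker $A$ is covert if and only if no string of $L_A$ ends in a trap state. In that case $L_A=L(G)\cap L(A)$, and $A$ is preserving if and only if $K_0\subseteq P_o(L_A)$.*

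*Proof.* When a trap is entered, either the monitor halts at once, or the unattackable event $\bot$ can follow and make it halt. No damage has occurred, so $A$ is not covert.

If traps are avoided, every non-damaging string of $L_A$ has its observation in $K$. So $A$ is covert, and the monitor halts no string that $G$ could extend. As $S$ disables only an attackable event, we get $L_A=L(G)\cap L(A)$. The last assertion holds because $z$ is unattackable and is defined at every ordinary state. ∎

**Lemma 4.** *Let $A$ be covert and preserving, and suppose that $\pi g\kappa\notin L_A$ for some $\pi\in\Pi$. Then the machine has an infinite run from some $c_n$. For $G_3$, it has one from $c_0$.*

*Proof.* Put $w_0=\pi g\bar\kappa g$, and consider words $w\in w_0(\bar\kappa\Delta)^*$. A *token at $w$* is a pair $(q,y)$ of a plant state and an attacker state, reached by a string of $L_A$ that has observation $w$ and ends in an observable event.

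The events $g$, $p$, $a_j$ and $\rho\in\Delta$ occur only at the ends of rules. So $q$ is a type. Moreover, an observation $w\bar\kappa\rho$ or $w\bar\alpha a_j$ can only be produced by applying one rule to a token at $w$. By determinism, one token and one rule give at most one new token.

Say that $(q,y)$ *keeps* if $\kappa$ is defined at $y$, and *answers* if $\alpha$ is. By Lemmas 2 and 3, no token of guarded type does both.

Say that $w$ is *bounded by* a configuration $(\ell,v)$ if the tokens at $w$ consist of:

- at most one token of each of the types $\mathsf T_{\tau_0(\ell)}$ and $\mathsf T_{\tau_1(\ell)}$;
- at most $v(i)$ tokens of type $\mathsf C_i$, for each $i$.

Among strings with observation $\pi g$, only $\pi g$ leads to $\mathsf{Nom}$ and only $\pi eg$ leads to $\mathsf{Init}$. By hypothesis, there is then no token of type $\mathsf{All}$ at $w_0$. Hence $w_0$ is bounded by $c_n$, where $n\le|Y|$ is the number of its $\mathsf C_1$-tokens. For $G_3$ we have $n=0$.

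Suppose now that $w$ is bounded by $(\ell,v)$. The observation $w\bar\alpha a_0$ must be produced, and counter types have no rule ending in $a_0$. So some $\mathsf T$-token answers.

Some $\mathsf T$-token also keeps. Otherwise, for any $\rho$, all tokens at $w\bar\kappa\rho$ would have counter types, and $w\bar\kappa\rho\bar\alpha a_0$ would be missing. Thus both $\mathsf T$-tokens exist. One of them, of type $\mathsf T_\tau$, only keeps, and the other only answers.

If $\tau$ decrements counter $i$, the answering $\mathsf T$-token has no rule ending in $a_i$. The observation $w\bar\alpha a_i$ must then be produced by a $\mathsf C_i$-token. Hence $v(i)\ge1$, and at most $v(i)-1$ tokens of that type keep.

So $\tau$ can be executed at $(\ell,v)$. Let $(\ell',v')$ be the result. The tokens at $w\bar\kappa\tau$ come from the $\mathsf T_\tau$-token and from counter tokens that keep. The former gives at most one token of each $\mathsf T$-type for $\ell'$, and at most one counter token if $\tau$ is an increment. Each of the latter gives at most one token of its own type, and none if $\tau$ resets its counter.

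Therefore $w\bar\kappa\tau$ is bounded by $(\ell',v')$. Repeating the step gives an infinite run. ∎

**Lemma 5.** *If the machine has an infinite run from $c_n$, then there is a covert preserving attacker that is damage-reachable for $G_1$, and one that is damage-nonblocking for $G_2$. If $n=0$, there is also one that is damage-nonblocking for $G_3$.*

*Proof.* Write the run as $(\ell_m,v_m)_{m\ge0}$. By Dickson's lemma there are $m_1<m_2$ with $\ell_{m_1}=\ell_{m_2}$ and $v_{m_1}\le v_{m_2}$. The *schedule* follows the run up to stage $m_2$, identifies that stage with $m_1$, and repeats.

*Decisions.* The attacker sees $e$ and all public events, so it can tell which rule has just been completed. It enables all attackable events, except that at each guarded type it does one of the following.

- To *keep*, it disables $h$ from $t_0$ until the next public event.
- To *answer*, it disables $u$ from $t_1$ in Case I, or from $t_0$ in Case II, until the next public event.

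The first choice allows $\kappa$ but not $\alpha$, and the second allows $\alpha$ but not $\kappa$. Neither allows $\theta$. Decisions change only at public events, so this is an attacker, and it is covert by Lemma 3.

*Initialization.* In $G_1$, the attacker answers at $\mathsf{Nom}$ if $p$ has occurred exactly $n$ times. For any other number of occurrences, it keeps at all guarded types. In $G_2$ and $G_3$ it always answers at $\mathsf{Nom}$.

For $1\le j\le n$, it gives *rank* $j$ to the execution $p^{j-1}ep^{\,n-j+1}g$ of $G_1$, or to the execution $e^{j+1}g$ of $G_2$. These executions lead to $\mathsf{Unit}$ and then to $\mathsf C_1$.

*Simulation.* While the observed transitions follow the schedule, the attacker stores the stage $m$. Let $\tau$ be the transition scheduled at that stage.

- It keeps at $\mathsf T_\tau$ and answers at the type of the sibling of $\tau$.
- At $\mathsf C_i$, it answers if $\tau$ decrements counter $i$ and the current execution has rank $v_m(i)$. Otherwise it keeps, and the rank is retained.
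- An execution that enters $\mathsf C_i$ through an increment receives rank $v_m(i)+1$.

On returning from stage $m_2$ to $m_1$, the attacker forgets a $\mathsf C_i$-rank that exceeds $v_{m_1}(i)$. If the observation leaves the schedule, it keeps from then on. There are finitely many stages and ranks, and the initial counting can stop at $n+2$. So the attacker is finite-state.

*Preservation.* The words of $\Pi g\bar\alpha a_0$ are produced through $\mathsf{Init}$. Where the attacker keeps at $\mathsf{Nom}$, the remaining words are produced through $\mathsf{All}$.

Where it answers at $\mathsf{Nom}$, let $w$ be an observation that follows the schedule to stage $m$. By induction, there are executions with observation $w$ that end in both $\mathsf T$-types for $\ell_m$, and in $\mathsf C_i$ with each rank $1,\dots,v_m(i)$. Those that answer produce every $w\bar\alpha a_j$. For $\rho\ne\tau$, the execution at $\mathsf T_\tau$ produces $w\bar\kappa\rho$ and enters $\mathsf{All}$, which produces every continuation in $K_0$. Hence $K_0\subseteq P_o(L_A)$.

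*Damage.* In $G_1$, the damaging string $p^ng\alpha a_0zh$ belongs to $L_A$. In $G_2$ and $G_3$, every reachable ordinary state is armed, and the attacker permits $zh$. So the closed loop is nonblocking. ∎

### 5.3 The Dichotomy

**Theorem 3.** *Fix a signature that is not simple and has at least two public events.*

1. *The damage-reachable problem is undecidable, even for plants without hidden cycles.*
2. *The damage-nonblocking problem is undecidable.*
3. *The damage-nonblocking problem is Ackermann-hard for plants without hidden cycles.*

*Proof.* Let $A$ be covert and preserving.

If $A$ is damage-reachable for $G_1$, then $\pi g\alpha\in L_A$ for some $\pi\in p^*$. Lemmas 2 and 3 give $\pi g\kappa\notin L_A$.

If $A$ is damage-nonblocking for $G_2$ or $G_3$, then $g\kappa\notin L_A$. Otherwise $g\kappa z$ would reach $d_0$, from which damage is impossible.

By Lemmas 4 and 5, the damage-reachable instance $G_1$ and the damage-nonblocking instance $G_2$ are each solvable exactly when the machine has an infinite run from some $c_n$. The damage-nonblocking instance $G_3$ is solvable exactly when it has one from $c_0$. Lemma 1 and Fact 3 give the three claims over the enlarged alphabet.

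To return to the fixed alphabet, encode the additional public events by distinct words of equal length over the two given public events. At each plant state, replace the outgoing public transitions by the prefix tree of their codewords. Let the supervisor decode the codewords. No hidden cycle is created, and $K$ becomes the prefix closure of its encoding.

Attackers translate in both directions, by reading a codeword as one event or one event as a codeword. Decisions inside a codeword are irrelevant, since the plant offers only public events there. Every partial codeword in the plant has a completion that the attacker cannot disable. A public event that violates $K$ is detected by the end of its codeword, and no such event causes damage. The translation therefore preserves covertness and, for covert attackers, preservation and both goals. ∎

**Corollary 1.** *For a fixed signature with at least two public events and either goal, the following are equivalent:*

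1. *the signature is simple;*
2. *the problem is decidable;*
3. *some computable function of the instance size bounds the size of a smallest covert preserving attacker with that goal, whenever one exists.*

*Proof.* Theorems 2 and 3 give the equivalence of (1) and (2). Theorem 2 gives (3) from (1). Under (3), enumeration decides the problem. ∎

**Remark 1.** Theorem 3 applies to
$$\Sigma=\Sigma_{o,A}=\{0,1,e,u\},\qquad \Sigma_o=\{0,1\},\qquad \Sigma_c=\Sigma_{c,A}=\{e,u\}.$$
Here the attacker observes everything, so it can compute the supervisor's commands. Eavesdropping in the sense of [1] gives it no further information.

**Remark 2.** Parts (1) and (3) of Theorem 3 also hold for infinite-state attackers. Lemma 4 used finiteness only to bound $n$, and in $G_1$ we have $n\le|\pi|$ in any case. The proof of part (2) does use that attackers are finite automata, as they are in [1].

## 6 Synthesis of Fully Observing Damage-nonblocking Attackers

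The damage-nonblocking goal is the stronger of the two. Nevertheless, it becomes decidable in a setting where the damage-reachable goal does not.

**Theorem 4.** *If $\Sigma_{o,A}=\Sigma$, then the damage-nonblocking problem for plants without hidden cycles belongs to ACK.*

*Proof.* Rounds have length at most $|Q|$, so there are at most $b=(|\Sigma|+1)^{|Q|}$ rounds from any state.

Call an attacker *sound at $r$* if it is covert and damage-nonblocking when $P$ starts at $r$. Let $V$ be the set of states at which some attacker is sound. Without preservation, the proof of Theorem 1 applies to any initial state of $P$. So in elementary time we can compute $V$ and a sound attacker $A_r$ for each $r\in V$. If $r_0\notin V$, the answer is negative, so assume $r_0\in V$.

A decision $\gamma$ is *admissible at $r$* if the rounds from $r$ under $\gamma$ satisfy three conditions:

- none ends in $\mathbf{BAD}$;
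- every complete one ends in $V$;
- every incomplete one is a prefix of a round that is complete or ends in a marked state.

The first decision of a sound attacker is admissible. After a complete round, that attacker is sound from its current state.

*Positions and moves.* A *position* is a nonempty finite multiset $\mu$ over $V$ whose elements, called tokens, have the same monitor component $D\neq\varnothing$. An event $\sigma\in\Sigma_o$ is *expected* if it does not take $D$ to $\varnothing$.

A *move* releases some tokens, possibly none, and assigns an admissible decision to each of the others. For each expected $\sigma$, let $\mu_\sigma$ contain the end state of every complete round ending in $\sigma$ of every unreleased token, counted with multiplicity. We require every $\mu_\sigma$ to be nonempty. A move is *productive* if it releases a token, or if a round of some unreleased token ends in a marked state.

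A *certificate* is a finite graph whose nodes are labeled by a position and a move, such that:

- an initial node has position $\{r_0\}$;
- for each expected $\sigma$, a node with position $\mu$ has a $\sigma$-edge to a node with position $\mu_\sigma$;
- every node can reach a node with a productive move.

On each edge, fix a matching between the rounds that define $\mu_\sigma$ and the tokens of the target node. Each target token then has a parent along that edge.

*A certificate gives an attacker.* Consider pairs consisting of a node and one of its tokens. Call a pair *live* if it, or one of its descendants, is released or has a round ending in a marked state.

The attacker stores the current pair. At a live, unreleased pair, it plays the assigned decision, records the round, and moves to the corresponding child. A round that ends in an unexpected event halts the system, and by admissibility it does so in a marked state. At any other pair, with token $r$, the attacker switches permanently to $A_r$. This attacker is finite-state and covert.

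It is also damage-nonblocking. This is clear after a switch. From a live pair, a witnessing chain of descendants consists of live pairs, all unreleased except possibly the last. The attacker can follow this chain and then reach damage. Inside a round, the third admissibility condition reduces the claim to these cases.

For preservation, let $w\in K$. Follow $w$ from the initial node, and continue to a productive node. Choose a token that makes its move productive, and trace parents back along the path. This gives a chain of live pairs starting at the initial pair, all unreleased except possibly the last. The attacker permits the corresponding execution, whose observation has $w$ as a prefix.

*An attacker gives a bounded certificate.* Call a position *winning* if each token can be given an attacker, sound at that token, so that together they produce every observation that the monitor can read from $D$ without entering $\varnothing$. If the problem has a solution, then $\{r_0\}$ is winning. Call a move *winning* if all its successors $\mu_\sigma$ are winning.

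At a winning position, the first decisions of these attackers form a winning move. Continue with the same attackers along the observation of an execution that takes one token to damage. This gives a finite sequence of winning moves whose last move is productive. Let $d(\mu)$ be the least length of such a sequence from $\mu$.

Grow a tree from $\{r_0\}$, treating each new node with position $\mu$ as follows.

1. If a proper ancestor has position $\mu$, delete the node and redirect its incoming edge to that ancestor.
2. Otherwise, if a proper ancestor has a position $\mu'$ strictly contained in $\mu$, release the surplus tokens. On the remaining tokens, copy that ancestor's move and outgoing edges. This move is productive.
3. Otherwise, choose a winning move that begins a sequence of length $d(\mu)$, and create a child for each expected event.

View positions as vectors in $\mathbb N^{R}$. Along a branch, no position treated by rule 3 contains an earlier one. A position at depth $j$ has at most $b^j$ tokens. By Fact 2, the depth is at most $N=F_\omega(f(|R|+b))+1$.

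A node with an unproductive move was treated by rule 3, and it has a successor whose position has smaller $d$. So every node can reach a productive one, and the resulting graph is a certificate.

The size of this certificate is elementary in $N$ and the instance size. Checking all graphs up to that size decides the problem within ACK. ∎

**Corollary 2.** *Fix a signature with $\Sigma_{o,A}=\Sigma$, at least two public events, and at least two attackable events, of which at least one is hidden. For plants without hidden cycles, the damage-reachable problem is undecidable and the damage-nonblocking problem is Ackermann-complete. For the latter, the size of a smallest solution has no primitive recursive bound.*

*Proof.* The signature is not simple, so Theorems 3 and 4 apply. A primitive recursive size bound would give a primitive recursive algorithm by enumeration. ∎

## 7 Discussions and Conclusions

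The reduction approach of [1] survives a better informed attacker, and it survives the requirement that no attack-free observation disappear. When the two are combined, and two public events are available, the problem is decidable exactly for the simple signatures. For all other such signatures, no computable transformation to finite-state supervisor synthesis can be both sound and complete. The assumption $\Sigma_{o,A}\subseteq\Sigma_o$, which only simplifies the analysis in [1], thus becomes one of the two conditions that separate decidability from undecidability. Two questions remain.

**Partially Observing Attackers without Hidden Cycles.** Suppose that the signature is not simple and $\Sigma_{o,A}\ne\Sigma$. For plants without hidden cycles, we have proved only Ackermann-hardness of the damage-nonblocking problem. The proof of Theorem 4 switches individual executions to a fallback attacker, which requires the attacker to tell them apart. We have not settled decidability in this case.

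**Randomized Attackers.** Our lower bounds use the determinism of the attackers of [1]. In the construction of Section 5, an attacker with a private coin could let a single execution both keep and answer with positive probability. The corresponding classification for randomized attackers is not addressed here.

## References

[1] L. Lin, Y. Zhu, R. Su. Synthesis of covert actuator attackers for free. *Discrete Event Dynamic Systems* 30, 2020. arXiv:1904.10159.

[2] L. Lin, S. Thuijsman, Y. Zhu, S. Ware, R. Su, M. Reniers. Synthesis of successful actuator attackers on supervisors. arXiv:1807.06720.

[3] L. Lin, R. Su. Synthesis of covert actuator and sensor attackers. *Automatica* 130, 2021.

[4] R. Tai, L. Lin, Y. Zhu, R. Su. Synthesis of the supremal covert attacker against unknown supervisors by using observations. arXiv:2203.08360.

[5] R. Tai, L. Lin, R. Su. On decidability of existence of fortified supervisors against covert actuator attackers. arXiv:2307.15972.

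[6] L. K. Carvalho, Y.-C. Wu, R. Kwong, S. Lafortune. Detection and mitigation of classes of attacks in supervisory control systems. *Automatica* 97, 2018.

[7] R. Su. Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations. *Automatica* 94, 2018.

[8] R. S. Smith. A decoupled feedback structure for covertly appropriating networked control systems. *IFAC World Congress*, 2011.

[9] E. D. Santi, G. Chen, D. Gündüz, A. Cohen. Covert adversarial actuators in finite MDPs. arXiv:2501.17002.

[10] N. Fijalkow, S. Kiefer, M. Shirmohammadi. Trace refinement in labelled Markov decision processes. *Logical Methods in Computer Science* 16, 2020.

[11] K. Chatterjee, L. Doyen. Partial-observation stochastic games: how to win when belief fails. *ACM Transactions on Computational Logic* 15, 2014.

[12] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. A. Godbole. Controlling a population. *Logical Methods in Computer Science* 15, 2019.

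[13] C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. *ICALP*, 1998.

[14] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[15] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

[16] D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*, 2011.

[17] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

[18] X. Yin, S. Lafortune. Synthesis of maximally permissive supervisors for partially-observed discrete-event systems. *IEEE Transactions on Automatic Control* 61, 2016.

[19] A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 2001.

[20] C. G. Cassandras, S. Lafortune. *Introduction to Discrete Event Systems*, 2nd edition. Springer, 2008.
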